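\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal autocorrelation estimation from separately compressed snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simulation produces $T$ high-dimensional snapshots, and each one is compressed without reference to the others. How much must be stored so that the time autocorrelation at any lag up to $T/2$ can later be estimated with error $\eps$? We show that the answer is $\Theta(\sqrt T\,\eps^{-3/2})$, for $\eps$ down to nearly $1/T$. The answer is the same whether one counts linear measurements or bits written by arbitrary nonlinear compressors. In particular, one bit per time step on average gives error of order $T^{-1/3}$, and no better. Estimators that are quadratic in linear measurements, which include covariance sketching, subsampling and sparse rulers, need $\Theta(\sqrt T\,\eps^{-2})$ measurements however these are designed.
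\end{abstract}

Huang and Becker~\cite{HB} estimate the autocorrelation and power spectral density of a large simulation by multiplying every snapshot by a random matrix with $m$ rows. An attraction of their method is that no data are carried from one time step to the next. A snapshot is compressed, written and forgotten, and the analysis happens afterwards. However, all snapshots that are to be compared share one matrix. Its error therefore does not average out, and in the worst case it stays of order $m^{-1/2}$ however many snapshots there are. Redrawing the matrix in blocks, as they suggest, gives up the lags longer than a block.

This raises the question of how the sketch ought to change with time and, more generally, of how well any method can do if it compresses each snapshot separately. We determine the optimal error.

\paragraph{Contributions} With $m$ stored numbers per time step on average and many particles, we
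\begin{enumerate}
\item construct a time-varying sketch and an unbiased estimator with error $\mathcal O(m^{-2/3}T^{-1/3})$, for $m$ up to nearly $T$, and show that the rate survives when each number is replaced by one bit;
\item prove a matching lower bound, which allows arbitrary compressors, arbitrary post-processing and any division of the storage among the time steps; and
\item show that the best error of a quadratic estimator is of order $m^{-1/2}T^{-1/4}$.
\end{enumerate}
The last item bears on the closing question of~\cite{HB}, which asks whether it pays to avoid the route through the covariance matrix. Every estimator that is linear in the pairwise products of the stored numbers loses a polynomial factor.

\paragraph{Background}
Two lines of work compress snapshots separately. The first samples times so that every lag occurs as a difference, which takes about $\sqrt T$ samples. It includes sparse rulers~\cite{Romero,ELMM} and the cyclic-shift sketch of Crouch and McGregor~\cite{CM}. Repeating such a design $\eps^{-2}$ times leads to storage of order $\sqrt T\eps^{-2}$, and we know of no earlier method that does better in our setting. (Golan et al.~\cite{Golan} reach the exponent $3/2$ for a different problem, Hamming distance under cyclic shifts, with an encoder that sees the whole string.) The second line draws a fresh projection at every time and back-projects~\cite{AKS,PAB,Rao}. Its error grows with the spatial dimension, and its lower bounds concern estimation of a whole matrix. Particular compressed and quantized correlation estimators are compared in~\cite{Zebadua}.

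The restriction to separate compression matters. With running sums that mix different times, one can sample frequencies from the periodogram by $\ell_2$ sampling in the Fourier domain, as in~\cite{CM}, and avoid the factor $\sqrt T$. Our lower bounds do not concern such on-the-fly methods.

Our estimator borrows deflation from Hutch++~\cite{Hutch}, row sampling from~\cite{FKV}, and telescoping from multilevel Monte Carlo~\cite{Giles}, which has been applied to traces in~\cite{Frommer}. Hutch++ itself cannot be run here, since it needs products with a matrix that depends on the lag. Our lower bound uses the van Trees inequality~\cite{GL} and a bound on the Fisher information of a short message, following Barnes, Han and \"Ozg\"ur~\cite{BHO}; see~\cite{HLPS} for correlation estimation by two parties. The new step shows that two compressors that do not know they will be paired cannot coordinate, even through their correlated inputs.

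\section{Sketching One Snapshot at a Time}\label{sec:model}

Let $x_1,\dots,x_T\in\R^N$ be the rows of the data matrix $X$. We absorb the usual factor $1/N$ into the data and assume $\|x_t\|\le1$, which covers the bounded entries assumed in~\cite{HB}. The sample autocorrelation is
\[
R_\tau=\frac1{T-\tau}\sum_{t=1}^{T-\tau}\ip{x_t}{x_{t+\tau}}.
\]
Norms without subscripts are Euclidean or operator norms, and $c,C>0$ are absolute constants that may change from line to line.

A \emph{scheme of size $M$} draws a random seed independently of the data. The seed is known to the decoder and is not counted as storage. It determines integers $m_t\ge0$ with $\sum_tm_t\le M$ and maps $u_t$, and the \emph{record} $u_t(x_t)$ is stored at time $t$. The estimate $\widehat R_\tau$ is any measurable function of the seed, the records and $\tau$. The error of the scheme is
\[
\sup_X\ \max_{0\le\tau\le T/2}\ \big(\E|\widehat R_\tau-R_\tau|^2\big)^{1/2}.
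\]

\paragraph{Intuition}
One Gaussian sketch with $d$ rows, used at all times, has variance $2/d$ on a constant unit signal. Fresh measurements do average over time, but $M$ of them in dimension $N$ give variance about $TN/M^2$. Composing the two gives variance $1/d+Td/M^2$, which is at best $\sqrt T/M$. The term $1/d$ is large only when a few spatial directions carry much of the energy, and a few snapshots reveal such directions. We use them in post-processing to reduce that term to $1/d^2$. The best $d$ is then $(M^2/T)^{1/3}$.

\paragraph{Types of schemes}
\begin{description}
\item[Linear] Each record is $\Omega_tx_t$ for a real matrix $\Omega_t$ with $m_t$ rows.
\item[Binary] Each $u_t$ is an arbitrary measurable map into $\{0,1\}^{m_t}$.
\item[Quadratic] The scheme is linear, and $\widehat R_\tau$ is a quadratic form in the stored numbers, with coefficients depending on the seed and $\tau$.
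\end{description}
Write $\err_{\rm lin}$, $\err_{\rm bin}$ and $\err_{\rm quad}$ for the infimum of the error over schemes of size $M$ of each type.

\paragraph{Guarantees}
\begin{theorem}\label{thm:main}
Let $T\ge C$, $N\ge C\log T$ and $\sqrt T\le M\le cTN$, and put
\[
\rho=\min\bigg\{\Big(\frac{\sqrt T}{M}\Big)^{2/3},\ \frac{\sqrt{NT}}{M}\bigg\}.
\]
Then both $\err=\err_{\rm lin}$ and $\err=\err_{\rm bin}$ satisfy
\[
c\Big(\rho+\frac1{\sqrt M}\Big)\le\err\le C\Big(\rho+\frac{\log M}{\sqrt M}\Big),
\]
and $\err=\Theta(\rho)$ whenever $M\log^6M\le T^2$. Moreover,
\begin{equation}\label{eq:quad}
\err_{\rm quad}=\Theta\bigg(\min\bigg\{\Big(\frac{\sqrt T}{M}\Big)^{1/2},\ \frac{\sqrt{NT}}{M}\bigg\}\bigg).
\end{equation}
\end{theorem}

Solving for $M$ gives the following.

\begin{corollary}\label{cor:size}
If $C(\log^4T)/T\le\eps\le c$ and $N\ge C(\eps^{-1}+\log T)$, then the least size of a linear scheme with error $\eps$ is $\Theta(\sqrt T\eps^{-3/2})$. The same holds for binary schemes.
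\end{corollary}

The median of $\mathcal O(\log(T/\delta))$ independent copies is accurate to $2\eps$ at all lags $\tau\le T/2$ simultaneously, with probability $1-\delta$. Table~\ref{tab} compares the rates.

\begin{table}[H]
\centering
\begin{tabular}{lcc}
\toprule
Method & Error at size $M=mT$ & Size for error $\eps$\\
\midrule
One Gaussian sketch \cite{HB} & $m^{-1/2}$ & $T\eps^{-2}$\\
Best quadratic scheme & $m^{-1/2}T^{-1/4}$ & $\sqrt T\eps^{-2}$\\
Best linear or binary scheme & $m^{-2/3}T^{-1/3}$ & $\sqrt T\eps^{-3/2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case rates up to constants, for large $N$ and $M\log^6M\le T^2$.}
\label{tab}
\end{table}

\section{Approximating Autocorrelation with Nested Sketches}

Our estimator applies to every quantity
\[
q=\tfrac1T\tr(X^\top AX),\qquad A=A^\top\in\R^{T\times T},\quad\|A\|\le1,
\]
and the records do not depend on $A$. Taking for $A$ the symmetric part of the shift by $\tau$ gives $q=(1-\tau/T)R_\tau$, so estimating $q$ suffices.

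A Gaussian sketch $G\in\R^{n\times N}$ has independent $\mathcal N(0,1/n)$ entries. For fixed vectors $v,w$ and a fixed symmetric matrix $B$,
\begin{equation}\label{eq:gauss}
\E\|Gv\|^2\|Gw\|^2\le3\|v\|^2\|w\|^2,\quad
\E\tr(GBG^\top)=\tr B,\quad
\Var\tr(GBG^\top)=\tfrac2n\|B\|_F^2 .
\end{equation}
In the next two lemmas $Z\in\R^{T\times n}$ is either $X$ or $XG^\top$, its rows are $z_t$, and $B=Z^\top AZ/T$.

\paragraph{Probes}
A \emph{probe} of $Z$ picks a uniform time $t$ and an independent $h\sim\mathcal N(0,I_n)$, and stores $\ip h{z_t}$. From $k$ independent probes form
\[
\widehat Z=\frac Tk\sum_{\text{probes}}\ip h{z_t}\,e_th^\top .
\]
Form $\widehat Z'$ from $k$ more, and put $\widehat B=\widehat Z^\top A\widehat Z'/T$.

\begin{lemma}\label{lem:probe}
Let $K$ be a random symmetric matrix with $\|K\|\le2$ and $\|K\|_F^2\le\kappa$, and draw the probes independently of $(Z,K)$. Then $\tr K(\widehat B-B)$ has mean zero given $(Z,K)$, and its second moment is at most $72/k+27\kappa T/k^2$.
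\end{lemma}

\begin{proof}
Condition on $(Z,K)$. The matrices $Y=\widehat Z-Z$ and $Y'=\widehat Z'-Z$ are independent and centered. For any fixed $W$ with rows $w_t$,
\begin{equation}\label{eq:probe}
\E\ip WY^2\le\frac Tk\sum_t3\|z_t\|^2\|w_t\|^2 .
\end{equation}
We have $T\tr K(\widehat B-B)=\ip Y{AZK}+\ip{Y'}{AZK}+\ip Y{AY'K}$, and the three terms are uncorrelated. Apply \eqref{eq:probe} once to each of the first two terms. For the third, apply it to $Y$ and then to each entry of $AY'K$. The conditional second moment of $\tr K(\widehat B-B)$ is then at most
\[
\frac{24}{Tk}\sum_t\|z_t\|^2\|(AZ)_t\|^2+\frac{9\kappa}{k^2}\sum_{s,t}A_{st}^2\|z_s\|^2\|z_t\|^2 .
\]
If $Z=XG^\top$, then $(AZ)_t=G(AX)_t$, and we average using \eqref{eq:gauss}. In both cases the claim follows from $\|AX\|_F^2\le T$ and $\|A\|_F^2\le T$.
\end{proof}

\paragraph{Keyframes}
A \emph{keyframe} of $Z$ is a uniformly chosen row, stored in full.

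\begin{lemma}\label{lem:key}
Let $Q$ be the orthogonal projector onto the complement of the span of $r\ge0$ independent keyframes. Then $\E\|QBQ\|_F^2\le6/(r+1)$.
\end{lemma}

\begin{proof}
Let $S=Z^\top Z/T$. For any $V$,
\[
\|V^\top AV\|_F^2=\tr\big((AVV^\top)^2\big)\le\|AVV^\top\|_F^2\le\|V^\top V\|_F^2 .
\]
Taking $V=ZQ$ gives $\|QBQ\|_F\le\|QSQ\|_F$. For a uniform row $z$, the matrix $zz^\top$ has mean $S$ given $Z$, and $\E\|zz^\top\|_F^2\le3$. This settles $r=0$. For $r\ge1$, let $\widehat S$ be the average of $zz^\top$ over the keyframes. Since $Q\widehat S=0$, we get $\E\|QSQ\|_F^2\le\E\|S-\widehat S\|_F^2\le3/r$.
\end{proof}

\paragraph{Halving}
For even $n$, a Haar sketch $\Phi\in\R^{n/2\times n}$ consists of $n/2$ rows of a uniformly random orthogonal matrix, multiplied by $\sqrt2$. If $G$ is an independent Gaussian sketch, then $\Phi G$ is again a Gaussian sketch.

\begin{lemma}\label{lem:half}
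The matrix $H=I-\Phi^\top\Phi$ is symmetric and orthogonal. For any fixed symmetric $B$, the variable $\tr(HB)$ has mean zero and variance at most $2\|B\|_F^2/n$.
\end{lemma}

\begin{proof}
The matrix $\Phi^\top\Phi$ is twice a projector of rank $n/2$, so $H$ is a traceless reflection. Its law is invariant under conjugation by $O(n)$. This group acts irreducibly on the traceless symmetric matrices, a space of dimension $(n-1)(n+2)/2\ge n^2/2$. Hence $H$ is centered, and its covariance on that space is a multiple of the identity with trace $\|H\|_F^2=n$.
\end{proof}

\paragraph{The estimator}
Fix $d=2^J$ and $M\ge9(J+1)$. For $0\le j\le J$ put
\[
n_j=2^jd,\qquad
k_j=\Big\lfloor\frac M9\Big(\frac1{(j+1)^2}+\frac1{J+1}\Big)\Big\rfloor,\qquad
r_j=\big\lfloor\min\{2^{-j/2}d,\ k_j/n_j\}\big\rfloor .
\]

\begin{algorithm}[H]
\caption{Nested sketching with keyframes}\label{alg}
\begin{algorithmic}[1]
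\State Draw a Gaussian sketch $G_J\in\R^{n_J\times N}$ and Haar sketches $\Phi_j\in\R^{n_{j-1}\times n_j}$ for $1\le j\le J$
\State Set $G_{j-1}=\Phi_jG_j$ and $Z_j=XG_j^\top$ \Comment{row $t$ depends only on $x_t$}
\State For $0\le j\le J$, store $2k_j$ probes of $Z_j$ \Comment{during the simulation}
\State For $1\le j\le J$, store $r_j$ keyframes of $Z_j$
\State Form $\widehat B_j$ from the probes and $Q_j$ from the keyframes \Comment{post-processing}
\State Set $K_0=I$; for $j\ge1$ set $H_j=I-\Phi_j^\top\Phi_j$ and $K_j=H_j-Q_jH_jQ_j$
\State \Return $\widehat q=\sum_{j=0}^J\tr(K_j\widehat B_j)$
\end{algorithmic}
\end{algorithm}

All random choices are independent and can be made in advance. Every stored number is a linear measurement of one snapshot, and there are at most $\sum_j3k_j\le M$ of them. The estimator is not quadratic, because $K_j$ depends on the keyframes.

\section{Theoretical Guarantees}

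\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg} is unbiased, and
\[
\E(\widehat q-q)^2\le C\Big(\frac1{d^2}+\frac{Td}{M^2}+\frac{(J+1)^2}{M}\Big).
\]
A binary scheme of size $M$ satisfies the same inequality.
\end{proposition}

\begin{proof}
Let $B_j=Z_j^\top AZ_j/T$. Then $B_{j-1}=\Phi_jB_j\Phi_j^\top$, so $\tr B_j-\tr B_{j-1}=\tr(H_jB_j)$. Summing over $j$ gives
\begin{equation}\label{eq:tele}
\widehat q-q=(\tr B_J-q)-\sum_{j=1}^J\tr(H_jQ_jB_jQ_j)+\sum_{j=0}^J\tr K_j(\widehat B_j-B_j).
\end{equation}
Reveal the keyframe times, then $G_J,\Phi_J,\dots,\Phi_1$, and then the probes level by level. Both $Q_j$ and $B_j$ are known before $\Phi_j$, so the terms of \eqref{eq:tele} are martingale differences. This proves unbiasedness, and their variances add.

For $j\ge1$ and $P_j=I-Q_j$ we have $K_j=P_jH_j+Q_jH_jP_j$. Hence $\|K_j\|\le2$ and $\|K_j\|_F^2\le2r_j$. Also $\|K_0\|_F^2=d$, $n_J=d^2$ and $\|X^\top AX/T\|_F\le1$. By \eqref{eq:gauss} and Lemmas~\ref{lem:probe}--\ref{lem:half},
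\[
\E(\widehat q-q)^2\le\frac2{d^2}+\sum_{j=1}^J\frac{12}{n_j(r_j+1)}+\sum_{j=0}^J\Big(\frac{72}{k_j}+\frac{54\cdot2^{-j/2}dT}{k_j^2}\Big).
\]
The definitions give
\[
\frac1{n_j(r_j+1)}\le\frac{2^{-j/2}}{d^2}+\frac1{k_j},\qquad
\frac1{k_j}\le\frac{18}M\min\{(j+1)^2,J+1\}.
\]
Since $\sum_j2^{-j/2}(j+1)^4<\infty$, the bound follows. The binary version is in Appendix~\ref{app:bits}.
\end{proof}

Put $D=(M^2/T)^{1/3}\ge1$, so that $\rho=1/D$ if $D\le N$ and $\rho=\sqrt{NT}/M$ otherwise. In the first case, apply Proposition~\ref{prop:upper} with $D/2<d\le D$. The error is $\mathcal O(1/D+M^{-1/2}\log M)$, and the second term is at most the first when $M\log^6M\le T^2$. In the second case, probe $X$ directly. Lemma~\ref{lem:probe} with $K=I$, or its binary version, gives error $\mathcal O(M^{-1/2}+\sqrt{NT}/M)=\mathcal O(\rho)$. This proves the upper bounds on $\err_{\rm lin}$ and $\err_{\rm bin}$.

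\begin{remark}[Power spectral density]
Let $S(\omega)=\frac1T\|\sum_tx_te^{-\mathrm i\omega t}\|^2$, and let $w$ be a real weight with $|w|\le1$, such as the indicator of a frequency band. Then $\frac1{2\pi}\int_{-\pi}^\pi wS$ equals $q$ for $A_{st}=\frac1{2\pi}\int_{-\pi}^\pi w(\omega)\cos((s-t)\omega)\,d\omega$, and $\|A\|\le1$. The weight $\cos\tau\omega$ gives $(1-\tau/T)R_\tau$. So both sides of Theorem~\ref{thm:main} also hold for the worst case over spectral weights chosen after the simulation.
\end{remark}

\subsection{Lower bound}

Let $L=\lfloor T/4\rfloor$, and let $\tau$ be uniform on $\{L+1,\dots,2L\}$. The data will be supported on the pairs of times $(t,t+\tau)$ with $t\le L$. The decoder knows $\tau$, but the maps $u_t$ do not depend on it. The first lemma exploits this.

\begin{lemma}\label{lem:light}
Let $\Pi_1,\dots,\Pi_T$ be positive semidefinite $d\times d$ matrices with total trace at most $s$. There is an orthogonal projector $\Delta$ of rank at least $d/2$ with
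\[
\mathbb E_\tau\sum_{t\le L}\tr(\Pi_t\Delta\Pi_{t+\tau}\Delta)\le\frac{2s^2}{Ld}.
\]
\end{lemma}

\begin{proof}
Let $\Pi=\sum_t\Pi_t$, and let $\Delta$ project onto its eigenvectors with eigenvalue at most $2s/d$. There are at least $d/2$ of them. Every term $\tr(\Pi_t\Delta\Pi_{t'}\Delta)$ is nonnegative and occurs for at most one $\tau$. So the expectation is at most $\tr(\Pi\Delta\Pi\Delta)/L\le(2s/d)s/L$.
\end{proof}

The second lemma is a standard estimate; compare~\cite{BHO}.

\begin{lemma}\label{lem:info}
Let $g\sim\mathcal N(0,I_d)$ and $u=(\Omega g,\phi(g))$, where $\Omega$ has $\ell$ rows and $\phi$ takes at most $2^b$ values. Then $\E\|\mathbb E[g\mid u]\|^2\le\ell+2b\ln2$.
\end{lemma}

\begin{proof}
If $\mu$ is the mean of a standard Gaussian vector conditioned on an event of probability $p$, then Jensen's inequality gives $e^{\|\mu\|^2}\le e^{\|\mu\|^2/2}/p$. Hence $\|\mu\|^2\le2\ln(1/p)$. The component of $g$ in the row space of $\Omega$ contributes at most $\ell$. Conditionally on it, the other component contributes at most twice the entropy of $\phi$.
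\end{proof}

The third lemma says that a correlation in an unknown orientation is of little use for coordination. Its proof is in Appendix~\ref{app:radial}. For $\Lambda\in\R^{d\times d}$ write
$\Gamma(\Lambda)=\left(\begin{smallmatrix}I&\Lambda\\ \Lambda^\top&I\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:radial}
Let $d\ge36$. Let $\Lambda$ be random with $\|\Lambda\|\le1/2$, and let its law be invariant under left and right multiplication by orthogonal matrices. Given $\Lambda$, let $(a,a')\sim\mathcal N(0,\Gamma(\Lambda))$. There is a measure $\lambda$ on $\R^d$, of mass at most one, such that
$\E f(a,a')\le C\iint f\,d\lambda\,d\lambda$ for every $f\ge0$.
\end{lemma}

\paragraph{Creation of the data set}
Fix $36\le d\le N$. Let $\gamma$ be the density of a $d\times d$ matrix with independent $\mathcal N(0,1/(256d))$ entries. Put $\chi(\Lambda)=\min\{1,(2-4\|\Lambda\|)_+\}$, and draw $\Lambda$, independently of $\tau$, from the density $p\propto\chi^2\gamma$. This law satisfies the hypotheses of Lemma~\ref{lem:radial}. Under $\gamma$ we have $\E\|\Lambda\|\le1/8$, so $\int\chi^2\gamma\ge1/2$. For an orthogonal projector $\Delta$, the directional derivative is $\partial_\Delta\log p=2\partial_\Delta\chi/\chi-256d\ip\Lambda\Delta$, with $|\partial_\Delta\chi|\le4$. Therefore
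\begin{equation}\label{eq:prior}
\|\partial_\Delta\log p\|_{L^2(p)}\le\sqrt2\,(8+16d)\le24d .
\end{equation}
Given $\Lambda$ and $\tau$, draw independent pairs
\[
(y_t,y_{t+\tau})\sim\mathcal N(0,I_{2d}+\Gamma(\Lambda)),\qquad t\le L,
\]
and set all other $y_t$ to zero. The snapshots are $x_t=y_t\mathbf 1\{\|y_t\|^2\le8d\}/\sqrt{8d}$, padded with zeros to dimension $N$.

We regard each record as a function of $y_t$. For a linear scheme and $m_t\ge1$, we replace it by $(\Omega_ty_t,\mathbf 1\{\|y_t\|^2\le8d\})$, which determines it. For either type of scheme, the bound of Lemma~\ref{lem:info} is then at most $3m_t$.

\begin{proposition}\label{prop:lower}
For any linear or binary scheme of size $M$, every bounded function $\psi$ of the seed, $\tau$ and the records satisfies
\[
\|\psi-\tr\Lambda\|_{L^2}\ge c_1\min\{1,\sqrt{Td^3}/M\},
\]
where $c_1>0$ is absolute.
\end{proposition}

\begin{proof}
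Fix the seed. For $a\in\R^d$ and $g\sim\mathcal N(0,I_d)$, let $\Pi_t(a)$ be the covariance matrix of the centered vector $\mathbb E[g\mid u_t(a+g)]$. Lemma~\ref{lem:info} gives $\tr\Pi_t(a)\le3m_t$ for every $a$. Put $\overline\Pi_t=\int\Pi_t(a)\,d\lambda(a)$, and let $\Delta$ be the projector that Lemma~\ref{lem:light} provides for these matrices, with $s=3M$. It depends on neither $\Lambda$ nor $\tau$.

The function $F_\tau(\Lambda)=\mathbb E[\psi\mid\Lambda,\tau]$ is defined and smooth for $\|\Lambda\|<2$. To differentiate it at a point with $\|\Lambda\|\le1/2$, write $y=a+g$ with independent pairs
\[
(a_t,a_{t+\tau})\sim\mathcal N(0,\Gamma(\Lambda)),\qquad
(g_t,g_{t+\tau})\sim\mathcal N(0,\Gamma(\theta\Delta)).
\]
This is the model with parameter $\Lambda+\theta\Delta$. Differentiating the density of $g$ at $\theta=0$ gives
\[
\partial_\Delta F_\tau(\Lambda)=\mathbb E\Big[\psi\sum_{t\le L}g_t^\top\Delta g_{t+\tau}\Bigm|\Lambda,\tau\Big].
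\]
From now on $\theta=0$, so all of the correlation is carried by $a$. Given $(a,\Lambda,\tau)$, the vectors $g_t$ are independent and each record depends on only one of them. They therefore remain independent when we also condition on the records. Put $\mu_t=\mathbb E[g_t\mid a_t,u_t]$ and $W=\sum_{t\le L}\mu_t^\top\Delta\mu_{t+\tau}$. Given $(a,\Lambda,\tau)$, the $\mu_t$ are independent and centered, with covariances $\Pi_t(a_t)$. It follows that
\begin{equation}\label{eq:deriv}
\partial_\Delta F_\tau(\Lambda)=\mathbb E[\psi W\mid\Lambda,\tau]=\mathbb E[(\psi-\tr\Lambda)W\mid\Lambda,\tau]
\end{equation}
and
\begin{equation}\label{eq:W}
\E W^2=\E\sum_{t\le L}\tr\big(\Pi_t(a_t)\Delta\Pi_{t+\tau}(a_{t+\tau})\Delta\big)
\le C\,\mathbb E_\tau\sum_{t\le L}\tr(\overline\Pi_t\Delta\overline\Pi_{t+\tau}\Delta)
\le\frac{CM^2}{Td}.
\end{equation}
The first inequality is Lemma~\ref{lem:radial}, applied to each nonnegative term. The second is Lemma~\ref{lem:light}.

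The density $p$ is Lipschitz with compact support. Integration by parts and \eqref{eq:deriv} give the van Trees identity
\[
\tr\Delta=\E\big[(\psi-\tr\Lambda)(W+\partial_\Delta\log p)\big].
\]
By Cauchy--Schwarz, \eqref{eq:prior} and \eqref{eq:W},
\[
d/2\le\|\psi-\tr\Lambda\|_{L^2}\big(CM/\sqrt{Td}+24d\big).
\]
This holds for every seed, and the proposition follows.
\end{proof}

\begin{proof}[Proof of the lower bounds on $\err_{\rm lin}$ and $\err_{\rm bin}$]
Take a scheme with error $\eps$. We may assume $|\widehat R_\tau|\le1$. Put
\[
\psi=\frac{8d(T-\tau)}L\widehat R_\tau,\qquad V=\frac1L\sum_{t\le L}\ip{y_t}{y_{t+\tau}} .
\]
The variable $8d(T-\tau)R_\tau/L$ is $V$ with the truncated pairs removed. We have $\mathbb P(\|y_t\|^2>8d)\le e^{-d/2}$, $\|\ip{y_t}{y_{t+\tau}}\|_{L^4}\le Cd$ and $T-\tau\le4L$. H\"older's inequality therefore gives
\begin{equation}\label{eq:transfer}
\|\psi-V\|_{L^2}\le32d\eps+Cde^{-d/8}.
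\end{equation}
Given $\Lambda$, the variable $V$ has mean $\tr\Lambda$ and variance $(4d+\tr\Lambda^2)/L\le25d/T$. With $D=(M^2/T)^{1/3}$, Proposition~\ref{prop:lower} yields
\begin{equation}\label{eq:master}
32d\eps\ge c_1\min\{1,(d/D)^{3/2}\}-5\sqrt{d/T}-Cde^{-d/8}.
\end{equation}
Let $\eta>0$ be a small constant. There are three cases.

\emph{Case 1: $D\le\min\{N,\eta T\}$.} Take $d=\max\{d_0,\lceil D\rceil\}$ for a large constant $d_0$. The right side of \eqref{eq:master} is at least $c_1/2$, so $\eps\ge c/D=c\rho$. Also $\rho\ge M^{-1/2}$, because $D\le T$.

\emph{Case 2: $D>N$.} Take $d=N$. The first term of \eqref{eq:master} is $c_1(TN/M)\sqrt{N/T}$. It is at least twice the sum of the subtracted terms, because $M\le cTN$ and $N\ge C\log T$. Hence $\eps\ge c\sqrt{NT}/M=c\rho$, and again $\rho\ge M^{-1/2}$.

\emph{Case 3: $\eta T<D\le N$.} Now $\rho\le CM^{-1/2}$. Use the same data with $\Lambda=0$ and $d=\lceil6M/L\rceil$, so that $cT\le d\le N$. Inequality \eqref{eq:transfer} still holds. Fix the seed and $\tau$. The vectors $\nu_t=\mathbb E[y_t\mid u_t]$ are independent and centered, with $\E\nu_t\nu_t^\top\preceq2I$ and $\E\|\nu_t\|^2\le6m_t$. The conditional mean of $V$ given the records is $\frac1L\sum_t\ip{\nu_t}{\nu_{t+\tau}}$, whose second moment is at most $12M/L^2\le2d/L$. Since $\E V^2=4d/L$, we get $\|\psi-V\|_{L^2}^2\ge2d/L$. The exponential term in \eqref{eq:transfer} is negligible, and $\eps\ge c/\sqrt{dL}\ge cM^{-1/2}$.
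\end{proof}

\section{Baseline Methods}

The Gaussian, Haar and FJLT estimators of~\cite{HB} are quadratic schemes. So are the time, particle and entrywise subsampling methods considered there, including sparse rulers and spline interpolation of missing lags. We now prove \eqref{eq:quad}, which limits all of them.

\begin{proof}[Proof of \eqref{eq:quad}]
Let $d=\min\{N,\lceil M/\sqrt T\rceil\}$. The claimed rate is of order $\sqrt{Td}/M$. For the upper bound, use $\tr\widehat B$ with $k=\lfloor M/2\rfloor$. Take $Z=X$ if $d=N$, and use a Gaussian sketch with $d$ rows otherwise. Lemma~\ref{lem:probe} and \eqref{eq:gauss} give the rate.

For the lower bound, take a quadratic scheme with error $\eps$. Use data in $\R^d$ supported on the pairs $(t,t+\tau)$, $t\le L$. Let $\Pi_t$ project onto the row space of $\Omega_t$ restricted to $\R^d$. The scaled error $e=(T-\tau)(\widehat R_\tau-R_\tau)/L$ is a quadratic form in the data, with $\E e^2\le16\eps^2$. Write its part that is bilinear in $x_t$ and $x_{t+\tau}$ as $x_t^\top W_tx_{t+\tau}$. The estimator sees only the records, so
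\begin{equation}\label{eq:block}
W_t+I/L=\Pi_t(W_t+I/L)\Pi_{t+\tau}.
\end{equation}

We test $e$ on two data sets. First let the $2L$ snapshots be independent and uniform on $\{\pm d^{-1/2}\}^d$. Parseval's identity on the cube gives
\[
\E\sum_t\|W_t\|_F^2\le16d^2\eps^2 .
\]
Next let $x_t=\xi_tv$ and $x_{t+\tau}=\xi_0\xi_tv$, with independent random signs $\xi_0,\dots,\xi_L$ and a uniform unit vector $v$. Then $\mathbb E_\xi[\xi_0e]=v^\top Uv$, where $U$ is the symmetric part of $\sum_tW_t$. Since
\[
\mathbb E_v(v^\top Uv)^2=\frac{2\|U\|_F^2+(\tr U)^2}{d(d+2)}\ge\frac{\|U\|_F^2}{d^2},
\]
we also have $\E\|U\|_F^2\le16d^2\eps^2$.

For each seed take $\Delta$ from Lemma~\ref{lem:light}, with $s=M$. By \eqref{eq:block},
\[
\frac d2\le\tr\Delta=\sum_{t\le L}\ip{W_t+I/L}{\Delta}-\ip U\Delta
\le\sum_{t\le L}\ip{W_t}{\Pi_t\Delta\Pi_{t+\tau}}+\frac ML+\sqrt d\,\|U\|_F .
\]
Note that $\|\Pi_t\Delta\Pi_{t+\tau}\|_F^2=\tr(\Pi_t\Delta\Pi_{t+\tau}\Delta)$. Averaging over the seed and $\tau$ and using Cauchy--Schwarz gives
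\[
\frac d2\le4d\eps\Big(M\sqrt{\frac2{Ld}}+\sqrt d\Big)+\frac ML .
\]
The hypotheses of Theorem~\ref{thm:main} give $M/L\le d/4$ and $\sqrt d\le2M/\sqrt{Td}$. Hence $\eps\ge c\sqrt{Td}/M$.
\end{proof}

\section{Conclusions}
When high-dimensional snapshots are compressed separately, their autocorrelation costs $\Theta(\sqrt T\eps^{-3/2})$ numbers or bits in the range of Corollary~\ref{cor:size}. Randomly rounded linear sketches are optimal among all such compressors, while quadratic post-processing is not optimal. For $M$ near or above $T^2$, our bounds differ by at most a factor $\log M$. We have not optimized constants or running times, and we have not tested the method on simulation data. It remains open whether the rate improves when a compressor may read the records written before it.

\appendix
\section{Further proofs}

\subsection{One bit per stored number}\label{app:bits}
Let $\bar z$ be the radial projection of $z$ onto the ball of radius $2$. In place of $\ip hz$, store a random sign $\sigma$ with conditional mean $\frac12\|\bar z\|\operatorname{sgn}\ip hz$, and decode it as $\sqrt{2\pi}\,\sigma$. The Gaussian identity familiar from one-bit compressed sensing~\cite{PV} gives
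\[
\E\sqrt{2\pi}\,\sigma h=\bar z,\qquad \E\ip{\sqrt{2\pi}\,\sigma h}{w}^2=2\pi\|w\|^2 .
\]
For a keyframe $z\in\R^n$, store $n$ independent such signs, and replace $z$ by the average $\widehat z$ of the vectors $\sqrt{2\pi}\,\sigma h$. Then $\E\widehat z=\bar z$ and $\E\|\widehat z\|^2\le4+2\pi$. The size of the scheme is unchanged.

Let $\overline Z$ have rows $\bar z_t$, and put $\overline B=\overline Z^\top A\overline Z/T$. Lemmas~\ref{lem:probe} and~\ref{lem:key} hold for $\overline B$ with other absolute constants. In the first, replace $3\|z_t\|^2$ by $2\pi$ in \eqref{eq:probe} and use $\|A\overline Z\|_F^2\le4T$. In the second, let $\widehat S$ be the average of $\widehat z\,\bar z^\top$. It is unbiased for $\overline Z^\top\overline Z/T$ and still satisfies $Q\widehat S=0$.

Identity \eqref{eq:tele} now holds with $\overline B_j$ in both sums and the extra term $\sum_{j=0}^J\tr H_j(\overline B_j-B_j)$, where $H_0=I$. The original terms are bounded as before. The $j$th extra term is at most $2\|Z_j\|_F\|Z_j-\overline Z_j\|_F/T$ in absolute value. Each row $z$ of $Z_j$ satisfies $\E\|z\|^4\le3$ and $\mathbb P(\|z\|>2+s)\le e^{-n_j(1+s)^2/2}$ for $s\ge0$, so $\E\|z-\bar z\|^4\le Ce^{-n_j/2}$. By Cauchy--Schwarz and Jensen, the extra terms have total $L^2$ norm at most $C\sum_je^{-n_j/8}\le C/d$. When $X$ is probed directly, $\overline Z=X$ and there is no extra term. \qed

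\subsection{Proof of Lemma~\ref{lem:radial}}\label{app:radial}
Let $U=(\|a\|^2-d)/\sqrt d$ and $U'=(\|a'\|^2-d)/\sqrt d$. After averaging over $\Lambda$, the law of $(a,a')$ is invariant under separate rotations of the two vectors. Their directions are therefore uniform, and independent of each other and of $(U,U')$. It suffices to show that, for each fixed $\Lambda$, the pair $(U,U')$ has density at most $Ce^{-|u|-|u'|}$. We can then take for $\lambda$ the rotation-invariant measure under which $U$ has density $\frac12e^{-|u|}$ on $u>-\sqrt d$.

Write $\Gamma=\Gamma(\Lambda)$, so that $\frac12I\preceq\Gamma\preceq\frac32I$. Fix signs $s,s'$ and put $\Xi=\diag(sI,s'I)/\sqrt d$. Then $sU+s'U'$ has the law of $\sum_{i\le2d}\beta_i(\zeta_i^2-1)$, where the $\zeta_i$ are independent standard Gaussians and the $\beta_i$ are the eigenvalues of $\Gamma^{1/2}\Xi\Gamma^{1/2}$. Since $|\beta_i|\le3/(2\sqrt d)\le1/4$,
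\[
\E e^{sU+s'U'}\le e^{2\sum_i\beta_i^2}\le e^9 .
\]
Tilting by $e^{sU+s'U'}$ makes $(a,a')$ Gaussian with covariance $\widetilde\Gamma=(\Gamma^{-1}-2\Xi)^{-1}\succeq\frac13I$. Under the tilted law, the characteristic function of $(U,U')$ at $(\xi,\xi')$ has modulus $\prod_i(1+4\alpha_i^2)^{-1/4}$, where the $\alpha_i$ are the singular values of $\widetilde\Gamma^{1/2}\diag(\xi I,\xi'I)\widetilde\Gamma^{1/2}/\sqrt d$. These are at least one third of the corresponding singular values of $\diag(\xi I,\xi'I)/\sqrt d$. The modulus is therefore at most
\[
\Big(1+\frac{4\xi^2}{9d}\Big)^{-d/4}\Big(1+\frac{4\xi'^2}{9d}\Big)^{-d/4}\le\frac1{(1+\xi^2/9)(1+\xi'^2/9)} .
\]
By Fourier inversion the tilted density is at most $9/4$, so the original density is at most $\frac94e^9e^{-su-s'u'}$. Minimizing over the signs finishes the proof. \qed

\begin{thebibliography}{99}
\bibitem{HB} Z. Huang and S. Becker. Spectral estimation from simulations via sketching. \emph{J. Comput. Phys.}, 2021. arXiv:2007.11026.
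\bibitem{Romero} D. Romero, D. D. Ariananda, Z. Tian and G. Leus. Compressive covariance sensing: structure-based compressive sensing beyond sparsity. \emph{IEEE Signal Process. Mag.}, 2016.
\bibitem{ELMM} Y. C. Eldar, J. Li, C. Musco and C. Musco. Sample efficient Toeplitz covariance estimation. \emph{SODA}, 2020.
\bibitem{CM} M. S. Crouch and A. McGregor. Periodicity and cyclic shifts via linear sketches. \emph{APPROX}, 2011.
\bibitem{Golan} S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat and P. Uzna\'nski. Improved circular $k$-mismatch sketches. arXiv:2006.13673, 2020.
\bibitem{AKS} M. Azizyan, A. Krishnamurthy and A. Singh. Extreme compressive sampling for covariance estimation. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{PAB} F. Pourkamali-Anaraki and S. Becker. Preconditioned data sparsification for big data with applications to PCA and K-means. \emph{IEEE Trans. Inform. Theory}, 2017.
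\bibitem{Rao} M. Rao, T. Javidi, Y. C. Eldar and A. Goldsmith. Fundamental estimation limits in autoregressive processes with compressive measurements. \emph{ISIT}, 2017.
\bibitem{Zebadua} A. Zebadua, P.-O. Amblard, E. Moisan and O. J. J. Michel. Compressed and quantized correlation estimators. arXiv:1511.06639, 2015.
\bibitem{Hutch} R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. \emph{SOSA}, 2021. arXiv:2010.09649.
\bibitem{FKV} A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{J. ACM}, 2004.
\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 2008.
\bibitem{Frommer} A. Frommer, M. N. Khalil and G. Ramirez-Hidalgo. A multilevel approach to variance reduction in the stochastic estimation of the trace of a matrix. \emph{SIAM J. Sci. Comput.}, 2022.
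\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{BHO} L. P. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019. arXiv:1901.09100.
\bibitem{PV} Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. \emph{IEEE Trans. Inform. Theory}, 2013.
\end{thebibliography}

\end{document}
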